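\documentclass{scrartcl}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newenvironment{remark}{\begin{rem}\normalfont}{\end{rem}}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\PROB}{\mathbf P}
\newcommand{\EXP}{\mathbf E}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries The dimension saved by rotational symmetry in max-pooling models for image classification}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

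\noindent\textbf{Abstract}\\
In the rotationally symmetric model of Kohler and Walter, the a posteriori probability is a maximum over all positions and angles of a score built from $p$-smooth functions of four variables. Their rate of convergence is $n^{-p/(2p+4)}$. We ask how far the symmetry can lower the number $4$. A group removes the full dimension of its orbits from a smooth invariant function. We show that maximizing over the group removes only a fraction of it. Suppose that all images are one bilinear picture with varying brightness. Then, in the hierarchical model of level one, the optimal replacement for $4$ is exactly $\max\{1,p/2\}$ for $p\le4$, and it is $4-6/p+O(p^{-2})$ for large $p$. For arbitrary Lipschitz images and $d$ steerable filters, rotations save one dimension if $p\le2$. If $p>2$, they save exactly $2/p$ dimensions for $d=2$, and $2/(2+(p-2)(d-1))$ dimensions up to a factor three for every $d$. The upper bounds are attained by convolutional neural networks whose weights are shared between angles.

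\vspace{0.2cm}
\noindent\textit{AMS classification:} Primary 62G05; secondary 62G20, 41A46.

\vspace{0.2cm}
\noindent\textit{Key words and phrases:} Convolutional neural networks, image classification, invariance, maxima of smooth families, minimax lower bounds.

\section{Introduction}
A common way to make a convolutional neural network (CNN) insensitive to rotations is to apply one detector at many angles and to keep the largest output. \citet{KW} proposed a statistical model of this form. They proved the rate $n^{-p/(2p+4)}$, up to logarithmic factors and a term depending on the resolution. The number $4$ counts the arguments of the smooth functions in the model, and the same exponent appears without rotations \citep{KKW}. Kohler and Walter observe that sharing weights between angles gains a constant factor (their Remark~4), and they mention that their simulations might point to a better rate. In this article we show that the symmetry can improve the exponent, and we prove lower bounds which limit this improvement for every classifier.

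\subsection{Image classification}
We use the setting of \citet{KW}. Put $C_h=[-h/2,h/2]^2$. An image is a continuous function $\phi:C_1\to[0,1]$. Divide $C_1$ into $\lambda^2$ equal squares, let $G_\lambda$ be the set of their centers, and call $g_\lambda(\phi)=(\phi(u))_{u\in G_\lambda}$ the pixel array of $\phi$. Let $(\Phi,Y),(\Phi_1,Y_1),\dots,(\Phi_n,Y_n)$ be i.i.d.\ pairs of an image and a label in $\{0,1\}$, and let
\[
\eta(\phi)=\PROB\{Y=1\mid\Phi=\phi\}.
\]
A classifier $f_n$ is computed from the data $(g_\lambda(\Phi_i),Y_i)$, $i\le n$. Its excess risk is
\[
\mathcal E(f_n)=\PROB\{f_n(g_\lambda(\Phi))\ne Y\}-\min_f\PROB\{f(g_\lambda(\Phi))\ne Y\}.
\]
For a given class of distributions we write $\mathcal R_{n,\lambda}=\inf_{f_n}\sup\mathcal E(f_n)$. We say that the \emph{effective dimension} $D^*$ of the class satisfies $D_1\le D^*\le D_2$ if, whenever $0<D<D_1$ and $D'>D_2$,
\[
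n^{-\frac p{2p+D}}\le\mathcal R_{n,\lambda}\le n^{-\frac p{2p+D'}}
\]
for all large $n$ and all $\lambda\ge\sqrt n$.

\subsection{Main results}
Suppose that the inputs of the score are described by $k$ shape parameters and $q$ pose parameters. The maximum over the poses depends on the shape only, so one might hope for $D^*=k$. We show that $D^*=k$ for $p\le2$, and that $D^*<k+q$ for every $p$. For $p>2$ we construct examples in which the pose parameters still cost a part of their dimension, and almost all of it if $p$ is large.

Our first application is the hierarchical model of \citet{KW} of level one, with images $\phi(w)=x+w_1w_2$. Here the brightness $x$ is the only thing that varies. We obtain $D^*=\max\{1,p/2\}$ for $p\le4$, and
\[
4-\frac6p-\frac{12(p-2)}{p(p^2-3p+8)}\le D^*\le\min\Big\{\frac p2,\,4-\frac6p\Big\}\qquad(p>4).
\]
So even for a one-parameter family of images, the number $4$ can be lowered by only $6/p+O(p^{-2})$.

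In our second application the images are arbitrary Lipschitz functions, and the score is a smooth function of $d$ steerable filter responses. For $p>2$ the saving satisfies
\[
\frac{2}{2+(p-2)(d-1)}\le d-D^*\le\min\Big\{\frac2p,\ \frac{6-4/p}{6-4/p+(p-2)(d-1)}\Big\}.
\]
The two sides agree for $d=2$, and their ratio is always less than three.

\subsection{Discussion of related results}
Rates for hierarchical max-pooling models on a pixel grid are derived in \citet{KKW}, \citet{KL} and \citet{Wa}. \citet{ZSZ} obtain optimal classification rates for compositions of smooth functions and maxima of a bounded number of variables. In these papers the maximum runs over a finite set. \citet{CLS} study a different model, in which each class consists of deformations of a template.

For a smooth regression function which is invariant under a Lie group, \citet{TJ} and \citet{CA} show that the dimension of the orbits can be subtracted in the rate. See \citet{Si} for approximation rates on quotient spaces, and \citet{NI} for rates that depend on the intrinsic dimension of the data. These results concern the smoothness of the target function itself. In our model only the score under the maximum is smooth.

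Maxima of smooth families are a classical object in singularity theory, and their piecewise polynomial approximation is discussed in \citet{Yo05}. For $p\ge2$ they are convex up to a quadratic term. The entropy bounds for smooth functions and for convex functions \citep{Du,Br} therefore give $k\le D^*\le\min\{k+q,kp/2\}$. We know of no earlier bounds inside this range. Our contribution consists of lower bounds above $k$ and, whenever $kp/2>k+q-1$, an upper bound below both $k+q$ and $kp/2$.

The proofs use several known ideas. Lemma~\ref{le2} is a form of the argument of \citet{Du}. Lemma~\ref{le3} is a qualitative version of the discrete Remez inequality of \citet{Yo11}. The construction in Section~\ref{se6.4} uses lattice points on a strictly convex surface, as \citet{Be} does. It is related to the point--line configurations studied by \citet{CPZ}. The construction in Section~\ref{se6.5} adapts the example of \citet{Wh}.

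\subsection{Notation}
Throughout, $p\ge1$, $p_0=\lceil p\rceil-1$ and $x_+=\max\{x,0\}$. The Euclidean norm is $\|\cdot\|$, and $rot^{(\alpha)}$ is the rotation of $\R^2$ by the angle $\alpha$. A function is $(p,C)$-smooth if its partial derivatives of order $p_0$ are H\"older continuous with exponent $p-p_0$ and constant $C>0$. The norm $\|G\|_p$ is the maximum of these H\"older constants and of the supremum norms of all derivatives of order at most $p_0$.

The letter $c$ denotes positive constants which may change from line to line. They may depend on the fixed parameters of the model and on the chosen exponents, but not on $n$, $\lambda$, the score or the radius $r$ used below. We write $u\asymp v$ if $c^{-1}v\le u\le cv$.

We use three standard facts. A $(p,C)$-smooth function $g:\R^d\to[0,1]$ satisfies $\|g\|_p\le c$. For $0<s\le1$ we have $\|s^pG(\cdot/s)\|_p\le\|G\|_p$. A sum of functions with disjoint supports has norm at most twice the largest of their norms.

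We fix a $C^\infty$ function $\chi:\R\to[0,1]$ which equals one on $[-1/2,3/2]$ and has compact support in $(-1,2)$. For vectors we put $\chi(z)=\prod_i\chi(z_i)$.

\subsection{Outline of the paper}
Sections~\ref{se2} and~\ref{se3} contain the model and the classifier. The general bounds are stated in Section~\ref{se4}, applied in Section~\ref{se5} and proved in Section~\ref{se6}.

\section{A rotationally symmetric max-pooling model with filter responses}\label{se2}
Fix $0<h\le1/\sqrt2$ and $h/\sqrt2\le b\le1/2$. Fix also a filter bank, that is, a $C^\infty$ map $\psi:\R^2\to\R^d$ which vanishes outside $C_h$. The response of an image at position $v$ and angle $\alpha$ is
\[
\Lambda_{v,\alpha}\phi=\int_{C_h}\psi(w)\,\phi\big(v+rot^{(\alpha)}w\big)\,dw ,
\]
and the set of all its responses is
\[
\Sigma(\phi)=\big\{\Lambda_{v,\alpha}\phi:\ \|v\|_\infty\le1/2-b,\ \alpha\in[0,2\pi]\big\}\subset\R^d.
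\]

\begin{definition}\label{de1}
Let $\A$ be a set of images. The distribution of $(\Phi,Y)$ belongs to the \textbf{$(p,C)$-smooth max-pooling model on $\A$} if $\Phi\in\A$ almost surely and there is a $(p,C)$-smooth score $g:\R^d\to[0,1]$ with
\[
\eta(\phi)=\max_{z\in\Sigma(\phi)}g(z)\qquad(\phi\in\A).
\]
\end{definition}
From now on $\mathcal R_{n,\lambda}$ refers to this class.

\begin{remark}\label{re1}
This is Definition~2~a) of \citet{KW}, with the subpart scored through its filter responses. Let $d=4$, and let the filters be probability densities on the four quadrants of $C_h$. Then we obtain their hierarchical model of level one (Definition~2~c)), with $g_{1,1}=g$ and with local averages as the functions $f_{0,s}$.
\end{remark}

Let $k,q\in\N$. The first assumption is used for the upper bound. It says that the responses can be described by $k$ shape parameters and $q$ pose parameters.

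\begin{assumption}\label{as1}
The images in $\A$ have a common Lipschitz constant. There is a $C^\infty$ map $\Psi:\R^k\times\R^q\to\R^d$ such that, for every $\phi\in\A$, the set $\Sigma(\phi)$ is a union of sets $\Psi(\{x\}\times[0,1]^q)$ with $x\in[0,1]^k$.
\end{assumption}

The second assumption is used for the lower bounds. It says that all these parameters are visible in some small region.

\begin{assumption}\label{as2}
We have $d=k+q$. There are closed cubes $U\subset\R^k$ and $V\subset\R^q$, a $C^\infty$ diffeomorphism $\Theta$ from a neighborhood of $U\times V$ onto an open subset of $\R^d$, and images $\phi_x\in\A$ $(x\in U)$ with pairwise different pixel arrays, such that
\[
\Sigma(\phi_x)\cap\Theta(U\times V)=\Theta(\{x\}\times V)\qquad(x\in U).
\]
\end{assumption}

\section{Convolutional neural network image classifiers}\label{se3}
The first layer convolves a pixel array $\mathbf x$ with rotated copies of the filters:
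\[
\hat\Lambda_{u,\alpha}\mathbf x=\frac1{\lambda^2}\sum_{w\in G_\lambda}\psi\big(rot^{(-\alpha)}(w-u)\big)\,\mathbf x_w .
\]
Here $u$ ranges over the points of $G_\lambda$ with $\|u\|_\infty\le1/2-b+1/(2\lambda)$, and $\alpha$ over the multiples of $2\pi/\lambda$. Then $t$ small networks are applied in parallel, with the same weights at every position and every angle. The last layer is a global maximum.

Let $\G_n$ be the class of fully connected ReLU networks $\R^d\to\R$ with $\lceil c_0\log n\rceil$ hidden layers, $c_0$ neurons per layer, and all weights in $[-c_0,c_0]$. Put
\[
\F_{n,t}=\Big\{\mathbf x\mapsto\max_{j\le t}\,\max_{u,\alpha}\,g_j(\hat\Lambda_{u,\alpha}\mathbf x):\ g_1,\dots,g_t\in\G_n\Big\}.
\]
This combines the parallel networks of the class $\F_2$ with the shared weights of the class $\F_4$ in Section~5 of \citet{KW}. Let $\eta_n$ minimize $\sum_{i\le n}|Y_i-f(g_\lambda(\Phi_i))|^2$ over $f\in\F_{n,t}$. The classifier $f_n$ is the indicator of $\{\eta_n\ge1/2\}$. It uses the filters, but not the map $\Psi$.

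\section{Main results}\label{se4}
Put
\begin{equation}\label{eqD}
\mu=\frac{k\,(p-2)_+}{2},\qquad \bar D=k+\mu\cdot\min\Big\{1,\frac q{1+\mu}\Big\}.
\end{equation}
Note that $\bar D<k+q$ for every $p$.

\begin{theorem}\label{th1}
Suppose that Assumption~\ref{as1} holds, and let $D>\bar D$. Choose $t=\lceil n^{D/(2p+D)}\rceil$ and a sufficiently large constant $c_0$. Then, for all $n\ge2$, all $\lambda\in\N$ and every distribution in the model, the classifier of Section~\ref{se3} satisfies
\[
\mathcal E(f_n)\le c\cdot\Big((\log n)^2\cdot n^{-\frac p{2p+D}}+\frac1\lambda\Big).
\]
\end{theorem}

For $p>2$ define
\begin{equation}\label{eqtheta}
\theta_0=1,\qquad\theta_q=\frac{(p-1-q)_+\,\theta_{q-1}}{q+(p-1)\,\theta_{q-1}}\quad(q\in\N).
\end{equation}

\begin{theorem}\label{th2}
Suppose that Assumption~\ref{as2} holds. Then
\[
\mathcal R_{n,\lambda}\ge c^{-1}\cdot n^{-\frac p{2p+D}}\qquad(n\in\N)
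\]
in each of the following cases.

\noindent\textbf{a)} $p\ge1$ and $D=k$.

\noindent\textbf{b)} $p>2$, $q=1$ and
$\displaystyle D=k+1-\min\Big\{\frac2p,\ \frac{6-4/p}{6-4/p+(p-2)k}\Big\}$.

\noindent\textbf{c)} $p>2$, $k=1$ and $\displaystyle0<D<\frac p2-\frac{p-2}2\,\theta_q$.
\end{theorem}

\begin{remark}
Under both assumptions the theorems determine $D^*$ in three cases. It equals $k$ if $p\le2$. It equals $2-2/p$ if $k=q=1$ and $p\ge2$. It equals $p/2$ if $k=1$ and $2\le p\le q+1$. In the other cases a gap remains, and we do not know the exact value.
\end{remark}

\begin{remark}
Theorem~\ref{th1} needs Assumption~\ref{as1}, which restricts either the images or the filters. It makes no statement about the hierarchical model with unrestricted images. The lower bounds carry over to every larger class of distributions.
\end{remark}

\section{Application to two models}\label{se5}
\subsection{The hierarchical model with one shape parameter}
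Let $b<1/2$ and $d=4$. Let the filters be probability densities on the four quadrants of $C_h$, each radial about the center of its quadrant (cf.\ Remark~\ref{re1}). Let $\A$ consist of the images
\[
\phi_x(w)=x+w_1w_2\qquad(x\in[3/8,5/8]).
\]

\begin{corollary}\label{co1}
In this model $D^*=1$ for $1\le p\le2$, and $D^*=p/2$ for $2\le p\le4$. For $p>4$,
\[
4-\frac6p-\frac{12(p-2)}{p(p^2-3p+8)}\le D^*\le\min\Big\{\frac p2,\,4-\frac6p\Big\}.
\]
\end{corollary}
In particular, the minimax risk is $n^{-2/5+o(1)}$ for all $p\in[2,4]$. For $p=10$ we get $3.27\le D^*\le3.4$, although one pixel determines the image.

\medskip
\begin{proof}
Identify $\R^2$ with $\mathbb C$, so that $\phi_x(w)=x+\frac12\im w^2$. The centers of the quadrants are $i^s\zeta$, $s=1,\dots,4$, where $\zeta=h(1+i)/4$. Since $\phi_x$ is harmonic, the responses are
\[
\phi_x(v+e^{i\alpha}i^s\zeta)=x+\tfrac12\im v^2+\im(ve^{i\alpha}i^s\zeta)+\tfrac12(-1)^s|\zeta|^2\cos2\alpha .
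\]
Hence Assumption~\ref{as1} holds with $k=1$ and $q=3$.

An invertible linear map turns the four responses into
\[
(y,z,u)=\big(x+\tfrac12\im v^2,\ ve^{i\alpha},\ \cos2\alpha\big)\in\R\times\mathbb C\times\R .
\]
We have $v^2=z^2(u\pm i\sqrt{1-u^2})$. So the part of $\Sigma(\phi_x)$ with $|z|<1/2-b$ and $|u|<1$ is the union of the two graphs
\[
y=x+H_\pm(z,u),\qquad H_\pm(z,u)=\tfrac12\big(u\im z^2\pm\sqrt{1-u^2}\re z^2\big).
\]
At $z_0=(1/2-b)/2$ and $u=0$ we have $H_+\ne H_-$. Therefore Assumption~\ref{as2} holds for every $\lambda$, with $\Theta(x,z,u)=(x+H_+(z,u),z,u)$ on a small cube around $(1/2,z_0,0)$.

For $p\ge2$, formula \eqref{eqD} gives $\bar D=\min\{p/2,4-6/p\}$. By \eqref{eqtheta}, $\theta_3=0$ for $2<p\le4$. For $p>4$,
\[
\theta_1=\frac{p-2}p,\qquad\theta_2=\frac{(p-2)(p-3)}{p^2-p+2},\qquad\theta_3=\frac{(p-2)(p-3)(p-4)}{p(p^2-3p+8)} .
\]
Inserting these values into Theorems~\ref{th1} and~\ref{th2} gives the assertion.
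\end{proof}

\begin{remark}
The lower bound also holds under all hypotheses of Theorem~1 of \citet{KW}, with an arbitrarily small resolution term $\epsilon_\lambda$. For a level $l$ put $\lambda=2^{l+1}$, $h=2^{-3/2}$ and $b=(2^l+2l-1)/(2\lambda)\in[1/4,7/16]$. Let $\tau:\R\to[0,1]$ be smooth, compactly supported and equal to the identity on $[1/8,7/8]$, and let $C$ be so large that $\tau$ is $(p,C)$-smooth. Let each $f_{0,s}$ return $\tau$ of the gray value at the center of its subpart. Let each function below the top level return $\tau$ of one of its arguments, in such a way that the top function receives the four corner subparts. Their Assumptions~1 and~2 then hold with $\epsilon_\lambda=2/\lambda$. The proof above applies with $\zeta=h(1-2^{-l})(1+i)/2$. Since $|\zeta|$ and $1/2-b$ are bounded away from zero, the constant in the lower bound does not depend on $l$.
\end{remark}

\subsection{Steerable filters and arbitrary images}
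Let $d\ge2$, and let $\psi_*$ be a radial $C^\infty$ probability density supported in $C_h$. As filters we take its $d$ partial derivatives of order $d-1$. These are steerable in the sense of \citet{FA}; for $d=2$ they compute a smoothed gradient. Let $\A$ be the set of all images with Lipschitz constant at most one.

\begin{corollary}\label{co2}
In this model $D^*=d-1$ for $1\le p\le2$. For $p>2$,
\[
\frac{2}{2+(p-2)(d-1)}\le d-D^*\le\min\Big\{\frac2p,\ \frac{6-4/p}{6-4/p+(p-2)(d-1)}\Big\}.
\]
In particular, for $d=2$ and $p\ge2$ the minimax risk is $n^{-p^2/(2p^2+2p-2)+o(1)}$.
\end{corollary}
For a score of four variables and $p>2$, the saving thus lies between $2/(3p-4)$ and $(6p-4)/(3p^2-4)$.

\medskip
\begin{proof}
After a linear change of coordinates, the filters are the real and imaginary parts of
\[
(\partial_1+i\partial_2)^j\Delta^{(d-1-j)/2}\psi_*\qquad(j=d-1,d-3,\dots;\ j\ge0).
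\]
Call the corresponding responses $z_j$, where $z_0$ is real. Then $\Lambda_{v,\alpha}=R_\alpha\Lambda_{v,0}$, where $R_\alpha$ multiplies $z_j$ by $e^{-ij\alpha}$. Let $j_0\in\{1,2\}$ be the smallest positive index. Every orbit of $(R_\alpha)$ meets the hyperplane $H=\{\im z_{j_0}=0\}$, and $\Sigma(\phi)$ is a union of orbits inside a fixed bounded set. So Assumption~\ref{as1} holds with $k=d-1$ and $q=1$.

Let $U\subset H$ be a small cube near the origin on which $z_{j_0}>0$, let $V$ be a short interval, and put $\Theta(x,\alpha)=R_\alpha x$. The orbits are transversal to $H$ on $U$. If $R_\alpha x=R_{\alpha'}x'$ with $x,x'\in U$, then $j_0(\alpha-\alpha')\in2\pi\Z$. Since $j_0$ divides all indices, this forces $x=x'$. Hence $\Theta$ is a diffeomorphism, and the orbit of $x$ meets $\Theta(U\times V)$ in $\Theta(\{x\}\times V)$.

Let $\phi$ be $1/2$ plus a homogeneous polynomial of degree $d-1$. Integration by parts shows that $\Lambda_{v,0}\phi$ does not depend on $v$ and is a linear bijection of the coefficients. So for $x\in U$ there is such an image $\phi_x\in\A$ for which $\Sigma(\phi_x)$ is the orbit of $x$. For $\lambda\ge d$ these polynomials are determined by their pixel arrays. Thus Assumption~\ref{as2} holds, and Theorems~\ref{th1} and~\ref{th2} give the assertion.
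\end{proof}

\section{Proofs}\label{se6}
\subsection{An approximation result}
A $p$-smooth function of $k+q$ variables is described up to an error $r^p$ by about $r^{-(k+q)}$ Taylor polynomials. The next lemma shows that most of them are not needed for its maximum over the last $q$ variables.

\begin{lemma}\label{le1}
Let $D>\bar D$ and $0<r\le1$. Let $G:\R^k\times\R^q\to\R$ satisfy $\|G\|_p\le1$, and put $F(x)=\max_{a\in[0,1]^q}G(x,a)$. Then there is a set $S\subset[0,1]^{k+q}$ with $|S|\le c\,r^{-D}$ and the following property. For every $x\in[0,1]^k$ there is $a\in[0,1]^q$ such that
\[
\operatorname{dist}((x,a),S)\le c\,r\quad\text{and}\quad G(x,a)\ge F(x)-c\,r^p.
\]
\end{lemma}
Its proof needs two auxiliary results.

\begin{lemma}\label{le2}
Let $Q\subset\R^k$ be a cube of side $\rho$, let $Z\subset Q$, $\kappa>0$ and $0<w\le\rho$. For $x\in Z$ let $u_x:Q\to\R$ and $\xi_x\in\R^k$ be given, with $\|\xi_x\|\le\kappa\rho$. Assume that for all $x,y\in Z$
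\begin{equation}\label{eqsemi}
u_y(y)\ge u_x(y)\ge u_x(x)+\xi_x\cdot(y-x)-\kappa\big(\|x-y\|^2+w^2\big).
\end{equation}
Then there is $Z'\subset Z$ with $|Z'|\le c(\rho/w)^k$ such that every $x\in Z$ has some $y\in Z'$ with $\|x-y\|\le2w$ and $u_y(x)\ge u_x(x)-3\kappa w^2$.
\end{lemma}
\begin{proof}
The points $m(x)=\xi_x/\kappa+3x$ lie in a set of diameter $c\rho$. So we can choose $Z'$ of the stated size such that every $x\in Z$ has some $y\in Z'$ with $\|m(x)-m(y)\|\le w$. Put $\tau=\|x-y\|$. Using \eqref{eqsemi} for both orders of $x$ and $y$, we get
\[
0\le u_x(x)-u_y(x)\le(\xi_x-\xi_y)\cdot(x-y)+2\kappa(\tau^2+w^2)\le\kappa(w\tau-\tau^2+2w^2).
\]
The right side is at most $3\kappa w^2$, and it is negative if $\tau>2w$.
\end{proof}

For an integer $B\ge2$, the \emph{children} of a cube in $\R^m$ are its $B^m$ congruent closed subcubes.

\begin{lemma}\label{le3}
There is a constant $c_1=c_1(m,p)$, which does not depend on $B$, with the following property. Let $P$ be a polynomial of degree at most $p_0$ on a cube in $\R^m$. If more than $c_1B^{m-1}$ children contain a point with $|P|\le1$, then $|P|\le c(m,p,B)$ on the whole cube.
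\end{lemma}
\begin{proof}
We may take the unit cube. By \citet{Wo}, for a nonzero polynomial of degree at most $p_0$ and $0<\tau\le\sqrt m$, the $\tau$-neighborhood of its zeros in the unit cube has volume at most $c(m,p)\,\tau$. Taking $\tau=\sqrt m/B$, we see that these zeros meet at most $c_1B^{m-1}$ children.

Suppose that the assertion fails for this $c_1$ and some $B$. Then there are polynomials whose norms tend to infinity and which satisfy the hypothesis with one and the same set of children. After normalization, a subsequence converges to a nonzero polynomial with a zero in each of these children. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le1}]
Choose a maximizer $a(x)$ for every $x\in[0,1]^k$, and let $\Gamma$ be the set of all points $(x,a(x))$.

\textit{Step 1: The cases $p\le2$ and $q\ge1+\mu$.}
We apply Lemma~\ref{le2} with $Z=Q=[0,1]^k$, $u_x=G(\cdot,a(x))$ and $\xi_x=\nabla u_x(x)$, or $\xi_x=0$ if $p=1$. If $p\le2$, then $\tau^p\le r^{p-2}(\tau^2+r^2)$ for all $\tau\ge0$, so \eqref{eqsemi} holds with $\kappa=cr^{p-2}$ and $w=r$. If $p>2$, it holds with $\kappa=c$ and $w=r^{p/2}$. In both cases $S=\{(y,a(y)):y\in Z'\}$ has the required property and at most $cr^{-(k+\mu)}$ elements.

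From now on let $p>2$ and $q<1+\mu$. We fix a large integer $B$ and work with the $B$-adic subcubes of $[0,1]^{k+q}$. We may assume that $r$ is a power of $1/B$. Let $c_1$ be valid in Lemma~\ref{le3} for $m=k$ and for $m=k+q$, and put $c_2=c_1+2q$. These two constants do not depend on $B$, whereas $c$ may. Call a cube \emph{heavy} if $\Gamma$ meets more than $c_2B^{k+q-1}$ of its children.

\textit{Step 2: On a heavy cube, $G$ hardly depends on $a$.}
Let $Q\times I$ be heavy with side $\rho$, where $Q\subset\R^k$ and $I\subset\R^q$. At most $2qB^{k+q-1}$ children touch $[0,1]^k\times\partial[0,1]^q$. At the points of $\Gamma$ in the other children we have $\nabla_aG=0$. On $Q\times I$, each $\partial_{a_i}G$ is within $c\rho^{p-1}$ of its Taylor polynomial. Lemma~\ref{le3} therefore gives $\|\nabla_aG\|\le c\rho^{p-1}$ on $Q\times I$, and so
\begin{equation}\label{eqflat}
|G(x,a)-G(x,\tilde a)|\le c\rho^p\qquad(x\in Q,\ a,\tilde a\in I).
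\end{equation}

\textit{Step 3: Heavy cubes of the same type are close to each other.}
The \emph{type} of a heavy cube $Q\times I$ is the pair $(Q,\mathcal S)$, where $\mathcal S$ is the set of children $Q'$ of $Q$ for which $Q'\times I$ meets $\Gamma$. We have $|\mathcal S|>c_1B^{k-1}$. There are at most $2^{B^k}\rho^{-k}$ types of side $\rho$.

Let $Q\times I$ and $Q\times I'$ be heavy and of the same type. For $a\in I$ and $a'\in I'$ put $u=G(\cdot,a)-G(\cdot,a')$. Every $Q'\in\mathcal S$ contains a point $x$ with $a(x)\in I$. There $u(x)\ge-c\rho^p$, by \eqref{eqflat} and the maximality of $a(x)$. In the same way $Q'$ contains a point where $u\le c\rho^p$. By continuity it contains a point where $|u|\le c\rho^p$.

By Lemma~\ref{le3}, the Taylor polynomial of $u$ at the center of $Q$ is bounded by $c\rho^p$ on $Q$. Its derivatives of order $j$ are then bounded by $c\rho^{p-j}$. For $j\le2$ the same holds for the remainder. Thus
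\begin{equation}\label{eqclose}
\|\nabla u\|\le c\rho^{p-1}\quad\text{and}\quad\|\nabla^2u\|\le c\rho^{p-2}\quad\text{on }Q.
\end{equation}

Now fix a type, and a point $a'\in I'$ for one heavy cube $Q\times I'$ of this type. Let $Z$ be the set of all $x$ for which $(x,a(x))$ lies in some heavy cube of this type. By \eqref{eqclose}, Lemma~\ref{le2} applies with
\[
u_x=G(\cdot,a(x))-G(\cdot,a'),\quad\xi_x=\nabla u_x(x),\quad\kappa=c\rho^{p-2},\quad w=r\,(r/\rho)^{(p-2)/2},
\]
provided that $\rho\ge r$. Here $w\le r$ and $\kappa w^2=cr^p$. So $c(\rho/r)^{k+\mu}$ points $(y,a(y))$ give the assertion for all $x\in Z$.

\textit{Step 4: Counting.}
Let $K$ be the largest power of $B$ with $K\le r^{-q/(1+\mu)}$. Then $Kr\le1$. We put into $S$ the points from Step~3 for all types of side $\rho\in(r,Kr]$. Their number is at most
\[
\sum_\rho c\,\rho^{-k}(\rho/r)^{k+\mu}\le c\,r^{-k}K^\mu\le c\,r^{-\bar D}.
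\]
For each remaining $x$, the point $(x,a(x))$ lies in a cube of side $r$ which has no heavy ancestor of side at most $Kr$. We add to $S$ the centers of all such cubes which meet $\Gamma$, and we take $a=a(x)$ for these $x$. The number of these cubes is at most
\[
(Kr)^{-(k+q)}\big(c_2B^{k+q-1}\big)^{\log_BK}=r^{-(k+q)}K^{-1+\log_Bc_2}\le c\,r^{-\bar D-\log_Bc_2}.
\]
It remains to choose $B$ so large that $\log_Bc_2\le D-\bar D$.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}
We may assume that $n$ is large. Fix a cube $Q_0\subset\R^d$ which contains $\Psi([0,1]^{k+q})$ and all exact and discretized responses. Apply Lemma~\ref{le1} to a constant multiple of $\chi\cdot(g\circ\Psi)$, with $r\asymp t^{-1/D}$ chosen such that $|S|\le t$. For $z\in\Psi(S)$ let $P_z$ be the Taylor polynomial of $g$ of degree $p_0$ at $z$, and put
\[
\pi_z(y)=P_z(y)-c_4\big(\|y-z\|_1-c_3r\big)_+ .
\]
We choose $c_3$ such that the points $\Psi(x,a)$ provided by Lemma~\ref{le1} have $\ell_1$-distance at most $c_3r$ from $\Psi(S)$. On $Q_0$ we have
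\[
|P_z(y)-g(y)|\le c\|y-z\|_1^p\le cr^p+c\big(\|y-z\|_1-c_3r\big)_+ .
\]
For large $c_4$ it follows that $\pi_z\le g+cr^p$ on $Q_0$, and that $\pi_z(y)\ge g(y)-cr^p$ if $\|y-z\|_1\le c_3r$. Together with Assumption~\ref{as1} and Lemma~\ref{le1}, this yields
\[
\Big|\max_{z\in\Psi(S)}\max_{y\in\Sigma(\phi)}\pi_z(y)-\eta(\phi)\Big|\le cr^p\qquad(\phi\in\A).
\]

The discretized responses are Riemann sums of uniformly Lipschitz functions. The discrete poses have Hausdorff distance at most $c/\lambda$ from the set of all poses. Hence the set of all $\hat\Lambda_{u,\alpha}g_\lambda(\phi)$ has Hausdorff distance at most $c/\lambda$ from $\Sigma(\phi)$. The functions $\pi_z$ are uniformly Lipschitz on $Q_0$, so the discretization costs at most $c/\lambda$.

On $[0,1]$ we have $y^2=y-\sum_{j\ge1}4^{-j}\Delta_j(y)$, where $\Delta_j$ is the $j$-th iterate of the tent map \citep{Ya}. The first $c\log n$ terms are computed by a ReLU network of depth $c\log n$ with bounded width and bounded weights. Products are obtained from squares by polarization. The polynomials $P_z$ have bounded degree and bounded coefficients. So for large $c_0$ each $\pi_z$ is within $1/n$ of a member of $\G_n$ on $Q_0$. We conclude that some $\bar f\in\F_{n,t}$ satisfies
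\begin{equation}\label{eqappr}
|\bar f(g_\lambda(\phi))-\eta(\phi)|\le c\big(n^{-\frac p{2p+D}}+1/\lambda\big)\qquad(\phi\in\A).
\end{equation}

Let $\eta^{(\lambda)}$ be the regression function of $Y$ on $X=g_\lambda(\Phi)$, and let $\tilde\eta_n$ be $\eta_n$ truncated at height $c\log n\ge1$. We use two standard inequalities (Lemmas~5 and~6 in the supplement of \citet{KW}). The first is $\mathcal E(f_n)^2\le4\,\EXP|\tilde\eta_n(X)-\eta^{(\lambda)}(X)|^2$. The second gives
\[
\EXP|\tilde\eta_n(X)-\eta^{(\lambda)}(X)|^2\le\frac{c(\log n)^2(1+\log\mathcal N)}n+2\,\EXP|\bar f(X)-\eta^{(\lambda)}(X)|^2,
\]
where $\mathcal N$ is the covering number of $\F_{n,t}$ in the supremum norm at radius $1/(cn\log n)$.

The class $\F_{n,t}$ has at most $ct\log n$ bounded parameters. Its members are $n^c$-Lipschitz in these parameters, because the depth is logarithmic and maxima are $1$-Lipschitz. So $\log\mathcal N\le ct(\log n)^2$. Finally, $\eta^{(\lambda)}(X)=\EXP\{\eta(\Phi)\mid X\}$. By Jensen's inequality, the last expectation above is at most the square of the bound in \eqref{eqappr}. Since $t/n\le2n^{-2p/(2p+D)}$, the theorem follows.\hfill$\Box$

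\subsection{A reduction and the proof of Theorem~\ref{th2} a)}
We look for a score on which many bumps can be placed, each of which decides the class of one image and of no other.

\begin{definition}\label{de2}
A \textbf{configuration of radius $r\le1$ and size $N$} consists of a function $G:\R^k\times\R^q\to\R$ with $\|G\|_p\le c$ and of points $(x_i,a_i)\in[0,1]^{k+q}$, $i=1,\dots,N$, with mutual $\ell_\infty$-distances at least $r$, such that:

\noindent\textbf{a)} $G(x_i,a)\le0$ for all $a$, and $G(x_i,a_i)=0$.

\noindent\textbf{b)} $G(x_i,a)\le-c^{-1}r^p$ whenever $\|(x_i,a)-(x_j,a_j)\|_\infty<r/2$ for some $j\ne i$.
\end{definition}
These conditions force the $x_i$ to be distinct. They remain true if $r$ is decreased.

\begin{lemma}\label{le4}
Suppose that Assumption~\ref{as2} holds and that for all small $r$ there is a configuration of radius $r$ and size $N\ge c^{-1}r^{-D}$. Then $\mathcal R_{n,\lambda}\ge c^{-1}n^{-p/(2p+D)}$.
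\end{lemma}
\begin{proof}
After affine changes of variables, $U\times V=[-1,2]^d$. Let $\chi_0:\R^d\to[0,1]$ be a $C^\infty$ function with $\chi_0(0)=1$ and support in $(-1/2,1/2)^d$. For a small constant $\epsilon>0$ put $\delta=\epsilon r^p/(2c)$, with $c$ from Definition~\ref{de2}~b). For $\omega\in\{0,1\}^N$ define
\[
G_\omega=\epsilon\chi G+2\delta\sum_{j=1}^N\omega_j\,\chi_0\Big(\frac{\cdot-(x_j,a_j)}r\Big).
\]
Let $g_\omega=1/2-\delta+G_\omega\circ\Theta^{-1}$ on $\Theta(U\times V)$, and $g_\omega=1/2-\delta$ elsewhere. We have $\|G_\omega\|_p\le c\epsilon$. So for small $\epsilon$ the function $g_\omega$ is $(p,C)$-smooth with values in $[0,1]$, and $\delta\le1/4$.

Consider $G_\omega(x_i,\cdot)$. On the support of any bump $j\ne i$ it is nonpositive by~b). Elsewhere it is at most $2\delta\omega_i$ by~a), with equality at $a_i$. By Assumption~\ref{as2}, the score $g_\omega$ therefore gives
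\[
\eta(\phi_{x_i})=1/2-\delta+2\delta\omega_i .
\]

We finish with Assouad's method. Let $\Phi$ be uniform on the images $\phi_{x_i}$. Their pixel arrays are distinct, so every classifier has excess risk
\[
\frac{2\delta}N\sum_{i=1}^N\PROB_\omega\{f_n(g_\lambda(\phi_{x_i}))\ne\omega_i\}.
\]
If two vectors $\omega$ differ in one coordinate, the Kullback--Leibler divergence between the corresponding distributions of the data is
\[
\frac nN\cdot2\delta\log\frac{1+2\delta}{1-2\delta}\le\frac{16n\delta^2}N .
\]
This is at most $1/2$ if $r$ is a small constant multiple of $n^{-1/(2p+D)}$. By Pinsker's inequality the total variation distance is then at most $1/2$. So each error probability has average at least $1/4$ over $\omega$, and $\mathcal R_{n,\lambda}\ge\delta/2$.
\end{proof}

Part~a) of Theorem~\ref{th2} follows by taking $G=0$ and the points $(x,0)$ with $x\in r\Z^k\cap[0,1]^k$.

For the other parts let $\langle\tau\rangle$ denote the distance from $\tau$ to $\Z$. We fix a $1$-periodic $C^\infty$ function $W$ with $W(\tau)=\langle\tau\rangle^2$ if $\langle\tau\rangle\le1/4$, and $W(\tau)\ge1/16$ otherwise.

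\subsection{Proof of Theorem~\ref{th2} b)}\label{se6.4}
At each of many angles the score will be nonnegative on a periodic family of thin slabs in $\R^k$. We choose the slabs so that each has many boundary points which lie in no other slab.

\textit{Step 1: The function.}
Let $A\ge1$ and $T\ge2$ be integers with $T^{p-2}\ge A^{p+2}$. The constants below do not depend on $A$ and $T$. Put
\[
\sigma=\frac1{3TA^{k-1}},\qquad\rho=T^{2/p}\sigma,\qquad r=A^{-2/p}\sigma,\qquad m=4kA^2 .
\]
Then $r\le\sigma\le\rho\le T\sigma\le1/3$ and $\rho A/T\le r$. Let $u_i$, $0\le i<A^{k-1}$, enumerate $\{0,\dots,A-1\}^{k-1}$. For $k=1$ there is one empty vector. Write $x=(y,z)\in\R\times\R^{k-1}$ and define
\begin{align*}
\vartheta_i(x)&=\frac T\rho\Big(y-\frac{2u_i\cdot z}A\Big)+\frac{\|u_i\|^2}m+\frac14,\\
H_i(x,a)&=\frac1{32}-W\Big(\frac a\sigma\Big)-T^2\,W\Big(\frac{\vartheta_i(x)-a/\sigma}T\Big),\\
G(x,a)&=\sigma^p\sum_i\chi\Big(\frac a{T\sigma}-3i\Big)H_i(x,a).
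\end{align*}
The summands have disjoint supports. The first two terms of $\sigma^pH_i$ have amplitude $\sigma^p$ and vary at scale $\sigma$. The last one has amplitude $\sigma^pT^2=\rho^p$, and the argument of $W$ has a gradient of norm at most $c/\rho$. The cutoff varies at scale $T\sigma\ge\rho$. Hence $\|G\|_p\le c$.

Both $W(\tau)$ and $T^2W(\tau/T)$ are at least $\min\{\langle\tau\rangle^2,1/16\}$. Since $\langle\cdot\rangle$ is subadditive, we obtain
\begin{equation}\label{eqH}
H_i(x,a)\le\frac1{32}-\min\Big\{\frac1{16},\frac{\langle\vartheta_i(x)\rangle^2}2\Big\}.
\end{equation}

\textit{Step 2: The points.}
Put $L=\lceil rT/(\rho A)\rceil$, so that $r\le L\rho A/T\le2r$. For each $i$, each $j\in\{0,\dots,T-1\}$, each $\nu\in L\Z^{k-1}$ and each $\nu_0\in j+2u_i\cdot\nu+T\Z$, consider the point
\[
y=\frac\rho T\Big(\nu_0+\frac{\|u_i\|^2}m\Big),\qquad z=\frac{\rho A}T\Big(\nu+\frac{u_i}m\Big),\qquad a=\sigma\Big(3Ti+j+\frac18\Big).
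\]
We keep those with $(y,z)\in[0,1]^k$. Points with different $(i,j)$ differ by at least $\sigma$ in $a$. For fixed $(i,j)$, the spacing in $z$ lies in $[r,2r]$, and for fixed $z$ the spacing in $y$ is $\rho$. So the points are $r$-separated, and their number satisfies
\begin{equation}\label{eqN}
N\ge c^{-1}\sigma^{-1}\rho^{-1}r^{-(k-1)}=c^{-1}r^{-(k+1)}(A^2T)^{-2/p}.
\end{equation}

\textit{Step 3: The conditions of Definition~\ref{de2}.}
Let $x$ belong to the point with indices $(i,j,\nu,\nu_0)$. For every $i'$,
\[
\vartheta_{i'}(x)=\nu_0-2u_{i'}\cdot\nu+\frac14+\frac{\|u_i-u_{i'}\|^2}m .
\]
The last fraction lies in $[1/m,1/4]$ if $i'\ne i$. So \eqref{eqH} gives, for all $a$,
\[
H_i(x,a)\le0\quad\text{and}\quad H_{i'}(x,a)\le-\frac1{32m}\quad(i'\ne i).
\]
Moreover $\vartheta_i(x)\equiv j+1/4$ modulo $T$. At the point itself we therefore have $H_i=\frac1{32}-\frac1{64}-\frac1{64}=0$. This proves~a).

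Suppose that $(x,a)$ is within $r/2$ of another point, whose first two indices are $(i',j')$. Then $(i',j')\ne(i,j)$ by Step~2, and $|a/\sigma-3Ti'-j'-1/8|<1/2$. In particular $G(x,a)=\sigma^pH_{i'}(x,a)$. If $i'=i$, then $\vartheta_i(x)-a/\sigma$ has distance at least $3/8$ from $T\Z$, so $H_i(x,a)\le-1/32$. In both cases $i'=i$ and $i'\neq i$ we get
\[
G(x,a)\le-\frac{\sigma^p}{32m}=-\frac{r^p}{128k},
\]
which proves~b).

\textit{Step 4: The choice of $A$ and $T$.}
We have $1/r=3TA^{k-1+2/p}$. For $A=1$ and $T\to\infty$, inequality \eqref{eqN} gives $N\ge c^{-1}r^{-(k+1-2/p)}$. For $T=\lceil A^{(p+2)/(p-2)}\rceil$ and $A\to\infty$ we have
\[
(A^2T)^{2/p}\asymp A^{\gamma}\quad\text{and}\quad1/r\asymp A^{k+\gamma},\qquad\text{where }\gamma=\frac{6-4/p}{p-2}.
\]
Then $N\ge c^{-1}r^{-(k+1)+\gamma/(k+\gamma)}$. In both cases the radii tend to zero with bounded consecutive ratios, so Lemma~\ref{le4} applies.\hfill$\Box$

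\subsection{Proof of Theorem~\ref{th2} c)}\label{se6.5}
Call $\theta\in(0,1]$ \emph{admissible for $q$} if for all small $r$ there are a function $G:\R^{1+q}\to(-\infty,0]$ with $\|G\|_p\le c$, an integer $N$ with
\begin{equation}\label{eqsize}
N^2r^p\asymp r^{(p-2)\theta},
\end{equation}
and $r$-separated zeros $(i/N,a_i)\in[0,1]^{1+q}$ of $G$, $0\le i<N$, such that
\begin{equation}\label{eqpen}
G(x,a)\le-c^{-1}r^p\min\{1,(Nx-i)^2\}\quad\text{if }\|(x,a)-(i/N,a_i)\|_\infty<r/2 .
\end{equation}
This is a configuration of size $N\asymp r^{-D}$ with $D=p/2-(p-2)\theta/2$. The value $\theta=1$ is admissible for $q=0$: take $N=\lfloor1/r\rfloor$ and $G(x)=-r^pW(Nx)$.

Let $\theta'$ be admissible for $q-1$. Let $B\ge2$ and $2\le m\le B^q$ be fixed integers such that $q'=\log m/\log(3B)<p-1$. Put
\[
\beta=1-\frac{q'}{p-1}\in(0,1),\qquad\theta=\frac{\beta\theta'}{\theta'+1-\beta}=\frac{(p-1-q')\,\theta'}{q'+(p-1)\,\theta'} .
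\]
We show that $\theta$ is admissible for $q$. The number $q'$ can be taken arbitrarily close to $\min\{q,p-1\}$. By induction and continuity, $\theta_q$ is then a limit of admissible values, and Lemma~\ref{le4} completes the proof.

The idea is to assign different values of $x$ to many small cubes of poses. Inside each cube we then place the construction for $q-1$, with the first pose coordinate in the role of $x$.

\textit{Step 1: The scales.}
Put
\[
M=\lceil r^{-\theta}\rceil,\quad\kappa=M^{2-p},\quad m_0=\lceil M^{q'}\rceil\le M^q,\quad s_j=\frac{(3B)^{-j}}{6M},\quad N_j=Mm_0m^j .
\]
Choose $J\ge0$ with $s_J\asymp r^{\theta/\beta}$, and let $s=s_J/3$ and $r'=r/s$. Then $r'\to0$ as $r\to0$, and
\begin{equation}\label{eqscales}
M\asymp s^{-\beta},\qquad(r')^{\theta'}\asymp Ms,\qquad N_j\asymp Ms_j^{-q'},\qquad\frac{\kappa s_j^{1-p}}{N_j}\asymp\Big(\frac s{s_j}\Big)^{\beta(p-1)} .
\end{equation}
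For $j\le J$ we have $N_js_j\ge c^{-1}\min\{M,s^{1-\beta-q'}\}$. This tends to infinity, because $p>2$ implies $1-\beta<q'$. So for small $r$ we have $1/N_j\le s_{j+1}$ for all $j\le J$, and in particular $1/N_J\le s$.

\textit{Step 2: A tree of parabolas.}
For $j=0,\dots,J$ we construct a function $G_j\le0$ and $N_j$ nodes $(x_*,a_*)$. Their first coordinates are the multiples of $1/N_j$ in $[0,1)$. Their boxes $(x_*,a_*)+s_j[-1/2,3/2]^{1+q}$ are disjoint, and on each box
\begin{equation}\label{eqpar}
G_j(x,a)=-\kappa(x-x_*)^2 .
\end{equation}
For $j=0$ choose distinct points $a^{(\iota)}\in3s_0\{0,\dots,M-1\}^q$, $0\le\iota<m_0$, and put
\[
G_0(x,a)=-M^{-p}\sum_\iota\chi\Big(\frac{a-a^{(\iota)}}{s_0}\Big)\,W\Big(Mx-\frac\iota{m_0}\Big).
\]
The nodes are $((\nu+\iota/m_0)/M,a^{(\iota)})$ with integers $0\le\nu<M$. Then \eqref{eqpar} holds and $\|G_0\|_p\le c$.

To \emph{insert} a function $H$ at a point $z$ with scale $\tau$ means to replace the current function $G$ by $G+\chi((\cdot-z)/\tau)(H-G)$. If $G$ and $H$ are nonpositive, so is the result.

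Fix distinct vectors $e_0,\dots,e_{m-1}\in\{0,\dots,B-1\}^q$. A node $(x_*,a_*)$ of level $j<J$ has the $m$ successors
\[
(x_{**},a_{**})=\big(x_*+\iota/N_{j+1},\ a_*+3s_{j+1}e_\iota\big)\qquad(0\le\iota<m).
\]
We obtain $G_{j+1}$ by inserting $-\kappa(x-x_{**})^2$ at every successor with scale $s_{j+1}$. The supports of these insertions are disjoint and lie in the box of the parent, because $1/N_j\le s_{j+1}$. On each support $H-G_j$ is affine and bounded by $c\kappa s_{j+1}/N_j$. Hence
\[
\|G_{j+1}-G_j\|_p\le c\,\kappa s_j^{1-p}/N_j .
\]
By \eqref{eqscales} these bounds form a geometric series with bounded sum, so $\|G_J\|_p\le c$.

\textit{Step 3: The last insertion.}
Let $G':\R^q\to(-\infty,0]$ and its zeros $y^{(i')}$, $0\le i'<N'$, be given by the admissibility of $\theta'$ at radius $r'$. Thus $y^{(i')}_1=i'/N'$. At every node of level $J$ we insert, with scale $s$, the function
\[
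H(x,a)=-\kappa\Big(x-x_*-\frac{y_1}{N_J}\Big)^2+s^pG'(y),\qquad y=\frac{a-a_*}s .
\]
Call the result $G$. The support of this insertion lies in the box of the node. There $H-G_J-s^pG'(y)$ is a quadratic polynomial bounded by $c\kappa s/N_J\le cs^p$. Hence $G\le0$ and $\|G\|_p\le c$.

Put $N=N_JN'$. The points $(x_*+i'/N,\ a_*+sy^{(i')})$ are zeros of $G$ in $[0,1]^{1+q}$. Their first coordinates run through the multiples of $1/N$ in $[0,1)$. Zeros of the same node have distance at least $sr'=r$, and zeros of different nodes have distance at least $s$. By \eqref{eqscales}, and by \eqref{eqsize} for $G'$,
\[
N^2r^p\asymp\kappa^2s^{2-2p}\cdot s^p(r')^{(p-2)\theta'}\asymp\kappa^2M^{p-2}=\kappa\asymp r^{(p-2)\theta}.
\]
This is \eqref{eqsize} for $G$.

Finally, let $(x,a)$ be within $r/2$ of the zero with first coordinate $i/N=x_*+i'/N$. Then $G(x,a)=H(x,a)$, and $y$ is within $r'/2$ of $y^{(i')}$. With $\tau=Nx-i$ and $\tau'=N'y_1-i'$, inequality \eqref{eqpen} for $G'$ gives
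\[
G(x,a)\le-\frac\kappa{N^2}(\tau-\tau')^2-c^{-1}r^p\min\{1,(\tau')^2\}.
\]
We have $\kappa/N^2\asymp r^p$, and one of $|\tau-\tau'|$ and $|\tau'|$ is at least $|\tau|/2$. This proves \eqref{eqpen} for $G$.\hfill$\Box$

\end{document}
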